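# An Exact Integral Test for the Residuals of a Parallel Viscosity Method for Inconsistent Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel viscosity method for generalized mixed equilibrium problems, variational inequalities and fixed point problems that need not have a common solution. The weights, step sizes and averaging parameter are constant, and the viscosity parameters decrease regularly. We ask whether the residuals of the individual problems still converge. Let $D(R)$ be the infimum of the displacement of the averaged mapping on the ball of radius $R$. We prove that the residuals converge strongly if $\int_1^\infty\sqrt{D(R)/R}\,dR<\infty$. This test is exact: every positive nonincreasing bound on $D$ with divergent integral admits a system of individually solvable problems whose residuals oscillate forever. Such systems exist in the plane and, with affine mappings, in $\ell^2$. For proximal gradient steps of individually solvable convex minimization problems, the residuals converge without any condition on $D$.

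## 1. Introduction

Throughout, $H$ is a real Hilbert space and $E\subset H$ is nonempty, closed and convex. We write $P_E$ for the metric projection onto $E$ and $F(T)$ for the fixed point set of a mapping $T$.

**Definition 1.1.** A mapping $T:E\to H$ is

1. *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$;
2. a *$k$-strict pseudocontraction*, $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$;
3. *$\xi$-inverse-strongly monotone*, $\xi>0$, if $\langle Tx-Ty,x-y\rangle\ge\xi\|Tx-Ty\|^2$.

Each inequality is required for all $x,y\in E$. When $\xi=1$ in (3), $T$ is *firmly nonexpansive*.

Given a bifunction $\Phi$, a convex function $\varphi$ and a mapping $\Psi$, the *generalized mixed equilibrium problem* asks for $x\in E$ with
$$\Phi(x,y)+\langle\Psi x,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in E.\tag{1.1}$$
The case $\Phi=0$, $\varphi=0$ is a variational inequality.

In 2010, Qin and Kang [1] averaged a fixed point step with two projection steps, and Kumam and Jaiboon [2] added two equilibrium steps. With constant step sizes, the five mappings in [2] are
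$$\begin{gathered}T_1=kI+(1-k)S,\qquad T_2=P_E(I-\lambda B),\qquad T_3=P_E(I-\mu C),\\ T_4=T_r^{\Phi_1}(I-r\Psi_1),\qquad T_5=T_s^{\Phi_2}(I-s\Psi_2).\end{gathered}\tag{1.2}$$
Here $S$ is a $k$-strict pseudocontraction, $B,C,\Psi_1,\Psi_2$ are inverse-strongly monotone, and $T_r^{\Phi}$ is the resolvent of $\Phi$ and $\varphi$. Under the hypotheses of [2], each $T_i$ is nonexpansive and $F(T_i)$ is the solution set of the $i$th problem. With constant weights, the method is
$$Q=\sum_{i=1}^m\alpha_iT_i,\qquad x_{n+1}=\epsilon_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\epsilon_nA\big)Qx_n,\tag{1.3}$$
where $m=5$. We allow any $m\ge2$ and always assume the following.

* **(H1)** The mappings $T_i:H\to H$ are nonexpansive, $\alpha_i>0$, and $\sum_i\alpha_i=1$.
* **(H2)** The mapping $f:H\to H$ is a contraction with constant $a$. The operator $A$ is bounded and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Also $\gamma>0$, $\kappa:=\bar\gamma-\gamma a>0$, and $0\le\beta<1$.
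* **(H3)** The numbers $\epsilon_n>0$ are nonincreasing and tend to $0$, and $\limsup_n(1/\epsilon_{n+1}-1/\epsilon_n)<\kappa$.

Mappings given only on $E$ are extended by composing with $P_E$. Condition (H3) covers $\epsilon_n=n^{-\sigma}$ with $0<\sigma<1$, and $\epsilon_n=c/n$ with $c\kappa>1$. It is more restrictive than the condition in [2], and we do not treat variable weights.

The analysis in [2] assumes a common solution and uses it to drive the *residuals* $x_n-T_ix_n$ to zero. Suppose instead that each problem is only solvable on its own. Then $Q$ may have no fixed point, even for projections in the plane [3, Example 2.4]. We ask:

> *Do the individual residuals still converge, so that the method assigns a definite gap vector to each problem?*

The weighted sum of the residuals is well understood. By Pazy [4] and Baillon, Bruck and Reich [5], displacements along the orbits of an averaged mapping converge to its minimal displacement vector. Bauschke, Martín-Márquez, Moffat and Wang [6] proved that convex combinations of firmly nonexpansive mappings inherit approximate fixed points. Bauschke and Moursi [7, Theorem 5.1] determined the closure of the range of $I-Q$ for arbitrary nonexpansive $T_i$. These results do not control the summands $x_n-T_ix_n$.

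For projections more is known. Iusem and De Pierro [8] and Combettes [9] studied the fixed points of $Q$, which are weighted least squares solutions. Bauschke and Borwein [10] showed that the differences of alternating projections onto two convex sets converge even when the distance is not attained. In a product space, this gives convergence of the individual residuals of the simultaneous projection method. See [11] for a survey. Cominetti, Roshchina and Williamson [12] found an oscillation of a different kind, in the cycles of under-relaxed projections onto compact sets. We know of no earlier result on our question when $F(Q)=\emptyset$ and the $T_i$ are general nonexpansive mappings or projected gradient steps.

In this paper we answer the question in terms of the nonincreasing function
$$D(R)=\inf\{\|x-Qx\|:\|x\|\le R\}.$$

1. The residuals converge strongly if $\int_1^\infty\sqrt{D(R)/R}\,dR<\infty$ (Theorem 3.1).
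2. No positive nonincreasing upper bound on $D$ with divergent integral ensures convergence. This remains true when each problem is solvable and all mappings but one are the same orthogonal projection (Theorem 3.2).
3. For proximal gradient steps of individually solvable convex minimization problems, the residuals always converge (Theorem 3.4).

For individually solvable problems one always has $D(R)=O(1/R)$, so a logarithmic factor decides the matter. The bound $D(R)=O(R^{-1}\log^{-p}R)$ forces convergence exactly when $p>2$.

## 2. Preliminaries

Put $G_i=I-T_i$, $G=I-Q=\sum_i\alpha_iG_i$, and $\mathbf Gx=(G_1x,\dots,G_mx)$. On $H^m$ we use the norm $\|(v_i)\|_\alpha^2=\sum_i\alpha_i\|v_i\|^2$. Nonexpansiveness of $T_i$ is equivalent to
$$\|G_ix-G_iy\|^2\le2\langle G_ix-G_iy,x-y\rangle.\tag{2.1}$$
Summing with the weights gives
$$\|\mathbf Gx-\mathbf Gy\|_\alpha^2\le2(\|Gx\|+\|Gy\|)(\|x\|+\|y\|).\tag{2.2}$$
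For $t>0$, let $z_t$ be the fixed point of the contraction $Q/(1+t)$. Thus
$$Gz_t=-tz_t.\tag{2.3}$$

For a nonnegative nonincreasing function $\psi$, comparison on dyadic intervals shows that
$$\int_1^\infty\sqrt{\psi(R)/R}\,dR<\infty\iff\sum_{j\ge1}\sqrt{2^j\psi(2^j)}<\infty.\tag{2.4}$$

**Lemma 2.1** (Kirszbraun [13]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.2** (see [14, Chapters 12 and 18]). *If $g:H\to\mathbb R$ is convex with $\ell$-Lipschitz gradient, then*
$$g(x)\ge g(y)+\langle\nabla g(y),x-y\rangle+\frac1{2\ell}\|\nabla g(x)-\nabla g(y)\|^2.$$
*In particular, $I-\nabla g$ is nonexpansive if $\ell\le2$. If $\varphi$ is proper, lower semicontinuous and convex, then its Moreau envelope $e(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$ is convex, and $\nabla e=I-\operatorname{prox}_\varphi$ is $1$-Lipschitz.*

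The next lemma adapts a standard induction for viscosity methods (compare Sabach and Shtern [15]) to unbounded iterates.

**Lemma 2.3.** *Let $M_n=1+\max_{j\le n}\|x_j\|$. There is a constant $K$ such that, for all $n$ and all $R\ge1$,*
$$M_n\le K\big(R+D(R)/\epsilon_n\big),\qquad\|Gx_n\|\le K\epsilon_nM_n.\tag{2.5}$$

*Proof.* After discarding finitely many terms, we may assume that $\epsilon_1\|A\|\le1-\beta$ and that $1/\epsilon_{n+1}-1/\epsilon_n\le\tau<\kappa$ for all $n$. Put $Wx=\gamma f(x)-AQx$, so that $\|Wx\|\le K_0(1+\|x\|)$ for some $K_0$. Then
$$x_{n+1}=\Gamma_nx_n,\qquad\Gamma_n=I-(1-\beta)G+\epsilon_nW.$$
Since $\|(1-\beta)I-\epsilon_nA\|\le1-\beta-\epsilon_n\bar\gamma$, formula (1.3) shows that $\Gamma_n$ is $(1-\kappa\epsilon_n)$-Lipschitz.

Let $\|p\|\le R$ and $j\le n$. As $\epsilon_j\ge\epsilon_n$,
$$\|x_{j+1}-p\|\le(1-\kappa\epsilon_j)\|x_j-p\|+\epsilon_j\big(\|Gp\|/\epsilon_n+2K_0R\big).$$
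By induction,
$$\|x_j-p\|\le\max\big\{\|x_1-p\|,\ \kappa^{-1}(\|Gp\|/\epsilon_n+2K_0R)\big\}.$$
Taking the infimum over $p$ gives the first estimate.

Next put $\Delta_n=\|x_{n+1}-x_n\|$. Since $0\le\epsilon_n-\epsilon_{n+1}\le\tau\epsilon_n\epsilon_{n+1}$,
$$\Delta_{n+1}\le(1-\kappa\epsilon_{n+1})\Delta_n+\tau\epsilon_n\epsilon_{n+1}K_0M_n.$$
Choose $K_1\ge\max\{\Delta_1/\epsilon_1,\ \tau K_0/(\kappa-\tau)\}$. If $\Delta_n\le K_1\epsilon_nM_n$, then
$$\Delta_{n+1}\le K_1\epsilon_n(1-\tau\epsilon_{n+1})M_n\le K_1\epsilon_{n+1}M_{n+1}.$$
So this bound holds for all $n$. The second estimate follows from $(1-\beta)\|Gx_n\|\le\Delta_n+K_0\epsilon_nM_n$. ∎

From now on, $\rho_n=\epsilon_n^{-1/2}$. By (H3), $\rho_n$ is nondecreasing, $\rho_n\to\infty$, and $\rho_{n+1}/\rho_n\to1$.

**Lemma 2.4.** *If every $T_i$ has a fixed point, then $D(R)=O(1/R)$, $\|x_n\|=O(\rho_n)$, and $\{\mathbf Gx_n\}$ is bounded.*

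*Proof.* Take $a_i\in F(T_i)$ and $b>0$ with $b\ge\|(a_i)\|_\alpha$. By (2.1),
$$\tfrac12\|\mathbf Gx\|_\alpha^2\le\langle Gx,x\rangle+b\|\mathbf Gx\|_\alpha.\tag{2.6}$$
Hence $\langle Gx,x\rangle\ge-b^2/2$, and (2.3) gives $t\|z_t\|^2\le b^2/2$. The choice $t=b^2/(2R^2)$ yields $\|z_t\|\le R$ and $D(R)\le b^2/(2R)$.

Now (2.5) with $R=\rho_n$ gives $M_n=O(\rho_n)$ and $\|Gx_n\|=O(1/\rho_n)$. Thus $\langle Gx_n,x_n\rangle$ is bounded, and (2.6) bounds $\mathbf Gx_n$. ∎

Call points $p_R$, defined for all large real $R$, a *reference family* if
$$\|p_R\|\le R\quad\text{and}\quad R\|Gp_R\|\to0\quad(R\to\infty).$$

**Lemma 2.5.** *If $\{p_R\}$ is a reference family, then*
$$\sup\{\|\mathbf Gx_n-\mathbf Gp_R\|_\alpha:\rho_n\le R\le\rho_{n+1}\}\to0.$$
*Consequently, if $\mathbf Gp_R$ converges, then $\mathbf Gx_n$ has the same limit. In any case, $\|G_ix_n\|$ and $\|G_ip_R\|$ have the same cluster points for each $i$.*

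*Proof.* We have $RD(R)\to0$. Fix $\delta>0$ and use $R=\delta\rho_n$ in (2.5). This gives $\limsup_nM_n/\rho_n\le K\delta$. Hence $M_n=o(\rho_n)$ and $\rho_n\|Gx_n\|\to0$.

For large $n$ and $R\in[\rho_n,\rho_{n+1}]$, we have $\|x_n\|\le R\le2\rho_n$. By (2.2),
$$\|\mathbf Gx_n-\mathbf Gp_R\|_\alpha^2\le8\rho_n\|Gx_n\|+4R\|Gp_R\|,$$
which tends to zero uniformly in such $R$. The consequences follow because the intervals $[\rho_n,\rho_{n+1}]$ cover a half-line. ∎

**Lemma 2.6.** *Let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\int_1^\infty\sqrt{\psi(R)/R}\,dR=\infty$. There are numbers $R_k\ge1$ and $0<h_k\le\frac12$, $k\ge1$, such that*
$$R_{k+1}\ge2R_k,\qquad h_{k+1}\le h_k/2,\qquad h_k\le\psi(R_{k+1}),$$
*and such that $\omega_k:=R_{k+1}h_k$ satisfies*
$$\omega_k\le\tfrac14,\qquad\omega_k\to0,\qquad\sum_k\sqrt{\omega_k}=\infty.$$

*Proof.* By (2.4), the numbers $s_j=\sqrt{2^j\psi(2^j)}$ have infinite sum. So do the numbers $\min\{s_j,\eta\}$, for each $\eta>0$. Taking $\eta_j=\frac12,\frac14,\dots$ on successive sufficiently long stretches, we obtain a nonincreasing sequence $\eta_j\to0$ with $\sum_j\min\{s_j,\eta_j\}=\infty$. Put
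$$t_j=\min\{\psi(2^j),\,2^{-j}\eta_j^2\}.$$
This sequence is positive and nonincreasing, tends to zero, and satisfies $\sum_j\sqrt{2^jt_j}=\infty$.

Group the indices $j$ according to the interval $(h,2h]$, with $h$ a power of $2$, that contains $t_j$. The nonempty groups are consecutive finite blocks $J_1,J_2,\dots$. Let $h_k$ be the value of $h$ for $J_k$, and put
$$j_k=\max J_k,\qquad R_1=1,\qquad R_{k+1}=2^{j_k}.$$
The two geometric inequalities are immediate. Also $h_k<t_{j_k}\le\psi(R_{k+1})$ and $\omega_k\le\eta_{j_k}^2$. Finally,
$$\sum_{j\in J_k}\sqrt{2^jt_j}\le4\sqrt{2\omega_k},$$
so $\sum_k\sqrt{\omega_k}=\infty$. ∎

## 3. Main Results

We first prove the integral test and show that it is exact. We then treat minimization problems and return to the mappings (1.2).

**Theorem 3.1.** *Assume (H1)–(H3) and*
$$\int_1^\infty\sqrt{\frac{D(R)}R}\,dR<\infty.\tag{3.1}$$
*Then there are vectors $v_1,\dots,v_m$ with $\sum_i\alpha_iv_i=0$ such that $x_n-T_ix_n\to v_i$ strongly for each $i$. These vectors depend only on the mappings $T_i$ and the weights. If $p\in F(Q)$, then (3.1) holds and $v_i=p-T_ip$.*

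*Proof.* Put $\delta_k=D(2^k)+4^{-k}$. This sequence is nonincreasing, and $\sum_k\sqrt{2^k\delta_k}<\infty$ by (2.4). Choose $q_k$ with $\|q_k\|\le2^k$ and $\|Gq_k\|\le\delta_k$. By (2.2),
$$\|\mathbf Gq_{k+1}-\mathbf Gq_k\|_\alpha\le\sqrt{12\cdot2^k\delta_k}.$$
Hence $\mathbf Gq_k$ converges to some $(v_i)\in H^m$. Since $Gq_k\to0$, we have $\sum_i\alpha_iv_i=0$.

Set $p_R=q_k$ for $2^k\le R<2^{k+1}$. This is a reference family, chosen independently of the iteration, so Lemma 2.5 gives $\mathbf Gx_n\to(v_i)$.

If $p\in F(Q)$, then $D(R)=0$ for large $R$. In that case apply Lemma 2.5 to the constant family $p_R=p$. ∎

**Theorem 3.2.** *Let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\int_1^\infty\sqrt{\psi(R)/R}\,dR=\infty$. Fix $m\ge2$ and positive weights with sum $1$, and put $\theta=(1-\alpha_1)/\alpha_1$. Consider either of the settings*

* *(a) $H=\mathbb R\times\mathbb R$ and $L=\{0\}\times\mathbb R$;*
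* *(b) $H=\mathbb R^2\times\ell^2$ and $L=\{0\}\times\ell^2$.*

*Let $T_2=\dots=T_m=P_L$. There is a firmly nonexpansive mapping $T_1:H\to H$, which is affine in case (b), such that:*

1. *every $T_i$ has a fixed point, and $\inf_x\max_i\|x-T_ix\|=0$;*
2. *$D(R)\le\psi(R)$ for all large $R$;*
3. *for every $x_1$ and all data satisfying (H2) and (H3), the set of cluster points of $\|x_n-T_2x_n\|$ is $[0,1]$, and that of $\|x_n-T_1x_n\|$ is $[0,\theta]$.*

*Proof.* Put $\Lambda=\theta+\theta^2$ and $K=2+12\Lambda$. Apply Lemma 2.6 to $R\mapsto\psi(KR)$ to obtain $R_k$, $h_k$ and $\omega_k$. In case (a) let $e_k=1$. In case (b) let $\{e_k\}$ be the standard basis of $\ell^2$. The proof has three steps.

*Step 1. Reduction.* We claim that it suffices to find points $q_k=(c_k,y_k)$, $k\ge1$, and a firmly nonexpansive $T_1$ with a fixed point, such that
$$G_1q_k=d_k:=(-\theta c_k,-h_ke_k),\qquad\|q_k\|\le KR_k,\tag{3.2}$$
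and such that the set of cluster points of $|c_k|$ is $[0,1]$.

Indeed, $G_iq_k=(c_k,0)$ for $i\ge2$. Since $\alpha_1\theta=1-\alpha_1$, we get $Gq_k=(0,-\alpha_1h_ke_k)$. Put $p_R=q_k$ for $KR_k\le R<KR_{k+1}$. Then $\|p_R\|\le R$, and
$$R\|Gp_R\|\le K\omega_k\to0,\qquad D(R)\le h_k\le\psi(KR_{k+1})\le\psi(R).$$
Thus (2) holds and $\{p_R\}$ is a reference family. Moreover,
$$\|G_2q_k\|=|c_k|,\qquad\|G_1q_k\|=\theta|c_k|+O(h_k).$$
Lemma 2.5 now gives (3), and a subsequence with $c_k\to0$ gives (1).

*Step 2. The planar construction.* Choose real numbers $c_k$ with cluster set $[0,1]$ such that
$$\omega_k\le c_k\le1,\qquad|c_{k+1}-c_k|\le\sqrt{\omega_k/(8\Lambda)}.$$
To do so, start from $c_1=1$. From an index $N$ with $c_N=1$, descend by the permitted steps to $\sup_{j\ge N}\omega_j$. Then ascend to $1$ and repeat. Each descent and each ascent ends because $\sum\sqrt{\omega_k}=\infty$. Both the steps and the successive minima tend to zero, so the cluster set is $[0,1]$.

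Put $q_k=(c_k,R_k)$ for $k\ge1$, so that $\|q_k\|\le2R_k$. Put also $q_0=((\Lambda+1)/\theta,0)$ and $d_0=0$. We claim that
$$\langle d_k-d_l,q_k-q_l\rangle\ge\|d_k-d_l\|^2,\qquad k,l\ge0.\tag{3.3}$$

For $1\le k<l$, this inequality reads
$$(h_k-h_l)(R_l-R_k)\ge\Lambda(c_k-c_l)^2+(h_k-h_l)^2.$$
The last term is at most half of the left side, since $h_k\le\frac12$ and $R_l-R_k\ge1$. For the other term, note that $\omega_j\le4(h_j-h_{j+1})(R_{j+1}-R_j)$. The Cauchy–Schwarz inequality gives
$$\Lambda(c_k-c_l)^2\le\frac18\Big(\sum_{j=k}^{l-1}\sqrt{\omega_j}\Big)^2\le\frac12(h_k-h_l)(R_l-R_k).$$

For the pairs involving the index $0$, we have
$$\langle d_k,q_k-q_0\rangle-\|d_k\|^2=c_k(\Lambda+1-\Lambda c_k)-h_k(R_k+h_k)\ge c_k-\omega_k\ge0.$$
This proves (3.3).

By (3.3), the mapping $q_k\mapsto q_k-2d_k$ is nonexpansive. Extend it by Lemma 2.1 to a nonexpansive mapping $N$ of $\mathbb R^2$. Then $T_1=\frac12(I+N)$ is firmly nonexpansive, fixes $q_0$, and satisfies (3.2).

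*Step 3. The affine construction.* Put $\phi_k=\sum_{j<k}\sqrt{\omega_j}$ and
$$c_k=\tfrac12(1+\cos\phi_k,\ \sin\phi_k),\qquad y_l=\sum_{k<l}\frac{\Lambda|c_k-c_l|^2}{h_k}\,e_k-h_le_l.$$
The points $c_k$ wind around a circle infinitely often, with steps tending to zero. So $|c_k|$ has cluster set $[0,1]$. With $u=(1,0)$, we also have $\langle c_k,u\rangle=|c_k|^2$.

For $k\le j<l$, Lemma 2.6 gives $\omega_j\le2^{1-(l-k)}R_lh_k$. Therefore
$$|c_k-c_l|^2\le(l-k)^22^{1-(l-k)}R_lh_k.$$
Since $\sum_{\nu\ge1}\nu^22^{1-\nu}=12$, the point $q_l=(c_l,y_l)$ satisfies $\|q_l\|\le2+12\Lambda R_l\le KR_l$.

Put $q_0=((1+\theta)u,0)$ and $\tilde q_k=q_k-q_0$. For $k,l\ge1$, with $\delta_{kl}$ the Kronecker symbol,
$$\begin{aligned}&\langle d_k,\tilde q_l\rangle+\langle d_l,\tilde q_k\rangle-2\langle d_k,d_l\rangle\\&\qquad=\Lambda|c_k-c_l|^2-h_k\langle e_k,y_l\rangle-h_l\langle e_l,y_k\rangle-2h_k^2\delta_{kl}=0.\end{aligned}$$
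Equivalently,
$$\langle\tilde q_k-2d_k,\tilde q_l-2d_l\rangle=\langle\tilde q_k,\tilde q_l\rangle.$$
As in the "lurking isometry" argument of interpolation theory, $\tilde q_k\mapsto\tilde q_k-2d_k$ therefore extends to a linear isometry $N$ from the closed span of the $\tilde q_k$ into $H$. Set $N=0$ on the orthogonal complement of this span. Then
$$T_1x=q_0+\tfrac12(I+N)(x-q_0)$$
is affine and firmly nonexpansive, fixes $q_0$, and satisfies (3.2). ∎

The dimensions in Theorem 3.2 cannot be lowered. Suppose that each $T_i$ has a fixed point $a_i$. If $H=\mathbb R$, then $G$ vanishes somewhere between $\min a_i$ and $\max a_i$. If the $T_i$ are affine and $\dim H<\infty$, then $G$ has closed range, which contains $0$ by Lemma 2.4. In both cases $F(Q)\neq\emptyset$, and Theorem 3.1 applies.

The threshold can also be stated in terms of the iterates. Recall that $\|x_n\|=O(\rho_n)$ for individually solvable problems.

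**Corollary 3.3.** *Assume (H1)–(H3). If $\|x_n\|=O(\rho_n\log^{-s}\rho_n)$ for some $s>1$, then all residuals converge strongly. For $s=1$ this fails, even for individually solvable problems in the plane.*

*Proof.* Let $s>1$. For a suitable constant $c$ and large $n$, we have $M_n\le r_n:=c\rho_n\log^{-s}\rho_n$. By (2.5),
$$D(r_n)\le\|Gx_n\|\le Kr_n/\rho_n^2=O(r_n^{-1}\log^{-2s}r_n).$$
Since $r_n\to\infty$, $r_{n+1}/r_n\to1$ and $D$ is nonincreasing, it follows that $D(R)=O(R^{-1}\log^{-2s}R)$. So (3.1) holds.

For $s=1$, apply Theorem 3.2 with $\psi(R)=R^{-1}(1+\log R)^{-2}$. Then (2.5) with $R=\rho_n/\log\rho_n$ gives $M_n=O(\rho_n/\log\rho_n)$. ∎

We turn to minimization problems. An average of projected gradient steps need not be a gradient step, so there is in general no objective function that $Q$ minimizes. We use instead a variant of the forward–backward envelope of Patrinos and Bemporad [16]. It satisfies a subgradient inequality up to a skew-symmetric term.

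**Theorem 3.4.** *Assume (H1)–(H3), with*
$$T_i=\operatorname{prox}_{\varphi_i}(I-\nabla g_i).$$
*Here $\varphi_i$ is proper, lower semicontinuous and convex, $g_i:H\to\mathbb R$ is convex with $2$-Lipschitz gradient, and $g_i+\varphi_i$ has a minimizer. Then the residuals $x_n-T_ix_n$ converge strongly to vectors $v_i$ with $\sum_i\alpha_iv_i=0$. These vectors depend only on the mappings $T_i$ and the weights.*

*Proof.* Let $a_i$ minimize $g_i+\varphi_i$. Moving the linear function $\langle\nabla g_i(a_i),\cdot\rangle$ from $g_i$ to $\varphi_i$ does not change $T_i$. After this change and the addition of constants, both functions attain the minimum value $0$ at $a_i$. So does the Moreau envelope $e_i$ of $\varphi_i$. Define
$$b_i(x)=\nabla g_i(x),\qquad s_i(x)=\nabla e_i(x-b_i(x)),$$
$$V_i(x)=g_i(x)+e_i(x-b_i(x))+\tfrac12\langle b_i(x),s_i(x)\rangle.$$
Then $G_i=b_i+s_i$. Lemma 2.2 with $y=a_i$ gives
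$$V_i\ge\tfrac14\|b_i\|^2+\tfrac12\|s_i\|^2+\tfrac12\langle b_i,s_i\rangle=\tfrac14\|b_i+s_i\|^2+\tfrac14\|s_i\|^2\ge0.$$

*Step 1. A substitute for the subgradient inequality.* Drop the index $i$, and write $\Delta b=b(x)-b(y)$ and $\Delta s=s(x)-s(y)$. Lemma 2.2 gives
$$g(x)-g(y)\ge\langle b(y),x-y\rangle+\tfrac14\|\Delta b\|^2,$$
$$e(x-b(x))-e(y-b(y))\ge\langle s(y),x-y-\Delta b\rangle+\tfrac12\|\Delta s\|^2.$$
We add these inequalities and use the identity
$$\begin{aligned}&\tfrac12\langle b(x),s(x)\rangle-\tfrac12\langle b(y),s(y)\rangle-\langle s(y),\Delta b\rangle\\&\qquad=\tfrac12\langle\Delta b,\Delta s\rangle+\tfrac12\big(\langle s(x),b(y)\rangle-\langle s(y),b(x)\rangle\big).\end{aligned}$$

To record the result, define on $H^{2m}$, for $w=(b_i,s_i)_i$ and $w'=(b_i',s_i')_i$,
$$|w|^2=\frac14\sum_i\alpha_i\big(\|b_i+s_i\|^2+\|s_i\|^2\big),$$
$$\Omega(w,w')=\frac12\sum_i\alpha_i\big(\langle s_i,b_i'\rangle-\langle s_i',b_i\rangle\big).$$
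Then $|\cdot|$ is an equivalent Hilbert norm, and $\Omega$ is a bounded skew-symmetric bilinear form. With $V=\sum_i\alpha_iV_i$ and $w(x)=(b_i(x),s_i(x))_i$, we obtain
$$V(x)-V(y)\ge\langle Gy,x-y\rangle+|w(x)-w(y)|^2+\Omega(w(x),w(y)).$$
For $y=z_t$, (2.3) gives
$$V(x)-V(z_t)\ge\frac t2\big(\|z_t\|^2-\|x\|^2\big)+|w(x)-w(z_t)|^2+\Omega(w(x),w(z_t)).\tag{3.4}$$

*Step 2. We claim that $w(z_t)$ converges strongly and $t\|z_t\|^2\to0$ as $t\to0$.* Take $x=0$ in (3.4). Since $V\ge0$ and the last term is linear in $w(z_t)$, the quantities $w(z_t)$, $V(z_t)$ and $t\|z_t\|^2$ are bounded. So every sequence tending to zero has a subsequence $t_k$ along which
$$w(z_{t_k})\rightharpoonup\bar w,\qquad V(z_{t_k})\to\bar V,\qquad|w(z_{t_k})-\bar w|^2\to\sigma,\qquad t_k\|z_{t_k}\|^2\to\zeta.$$
For each fixed $x$, passing to the limit in (3.4) gives
$$V(x)-\bar V\ge\tfrac12\zeta+\sigma+|w(x)-\bar w|^2+\Omega(w(x),\bar w).\tag{3.5}$$
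Now put $x=z_{t_k}$ in (3.5) and let $k\to\infty$. Since $\Omega(\bar w,\bar w)=0$, we get $0\ge\frac12\zeta+2\sigma$. Thus $\zeta=\sigma=0$.

Let $\bar w'$ and $\bar V'$ be the limits along another such subsequence. Inserting its points in (3.5) gives
$$\bar V'-\bar V\ge|\bar w'-\bar w|^2+\Omega(\bar w',\bar w).$$
Exchange the two subsequences and add. The skew terms cancel, so $\bar w'=\bar w$. This proves the claim.

*Step 3. Passage to the iterates.* For large $R$, put
$$\delta_R=\frac1R+\sup_{0<t\le1/R}t\|z_t\|^2,\qquad t_R=\frac{\delta_R}{R^2},\qquad p_R=z_{t_R}.$$
Then $\delta_R\to0$, so $t_R\le1/R$ for large $R$. Hence $\|p_R\|\le R$ and $R\|Gp_R\|\le t_RR^2=\delta_R$. Thus $\{p_R\}$ is a reference family. By Step 2, $\mathbf Gp_R$ converges, and the weighted sum of the limits is zero because $Gp_R\to0$. Lemma 2.5 completes the proof. ∎

For the original five-term method we obtain the following.

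**Corollary 3.5.** *Let $T_1,\dots,T_5$ be the nonexpansive mappings (1.2), and assume (H1)–(H3). Suppose that each of the five problems has a solution.*

1. *The five residuals are bounded, and they converge strongly if (3.1) holds.*
2. *They converge strongly without (3.1) in the following case. The mapping $S$ is a proximal mapping and $k=0$. The operators $B,C,\Psi_1,\Psi_2$ are gradients of convex functions on $H$, each step size is at most $2$ divided by the corresponding Lipschitz constant, and (1.2) is used on all of $H$. Finally, $\Phi_j(x,y)=\phi_j(y)-\phi_j(x)$ with $\phi_j:E\to\mathbb R$ convex and lower semicontinuous.*
3. *For $E=H=\mathbb R^2$ and any weights, there are such systems, with four of the five mappings equal to one orthogonal projection, for which no residual converges.*

*Proof.* Part (1) follows from Lemma 2.4 and Theorem 3.1.

In part (2), let $\iota_E$ be the indicator function of $E$. Then $P_E=\operatorname{prox}_{\iota_E}$, and $T_r^{\Phi_j}$ is the proximal mapping of $r(\phi_j+\varphi+\iota_E)$. So Theorem 3.4 applies.

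For part (3), take $\Phi_j=0$ and $\varphi=0$, so that $P_E$ and both resolvents are the identity. If $T$ is firmly nonexpansive, then $I-T$ is $1$-inverse-strongly monotone. Hence $T$ has each of the forms in (1.2), with $k=0$ or with step size $1$. Now apply Theorem 3.2(a). ∎

Finally, consider the convex feasibility problem for nonempty closed convex sets $C_1,\dots,C_m$. The following consequence is the viscosity counterpart of the result of [10].

**Corollary 3.6.** *Assume (H1)–(H3) with $T_i=P_{C_i}$. Then each $x_n-P_{C_i}x_n$ converges strongly, and*
$$\lim_{n\to\infty}\sum_i\alpha_i\operatorname{dist}(x_n,C_i)^2=\inf_{x\in H}\sum_i\alpha_i\operatorname{dist}(x,C_i)^2.$$

*Proof.* Apply Theorem 3.4 with $g_i=0$ and $\varphi_i=\iota_{C_i}$. In its proof $b_i=0$, the skew term vanishes, and $V(x)=\frac12\|\mathbf Gx\|_\alpha^2$. By (3.5), $V(x)\ge\bar V=\frac12\|(v_i)\|_\alpha^2$ for every $x$. On the other hand, $V(x_n)\to\bar V$. ∎

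Thus, for projections, the residuals tend to zero whenever common approximate solutions exist. By Theorem 3.2, replacing a single projection by the step of a solvable variational inequality can destroy this property.
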